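# HYBRID STEEPEST DESCENT WITHOUT A LIPSCHITZ GRADIENT: THE OPTIMAL RESIDUAL FOR RANDOMIZED, PARALLEL AND QUANTUM METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be a convex function on a Hilbert space with a minimizer of norm at most $R$, and let $\nabla\psi$ have a concave modulus of continuity $\omega$. We show that, in sufficiently high dimension, the smallest gradient norm that can be guaranteed after $N$ rounds of queries is, up to absolute constants, $\int_0^1\omega(RN^{-3/2}e^{-s\sqrt N})\,ds$. The lower bound holds for randomized, parallel and quantum methods with any local oracle. A sequential deterministic method attains it without knowing $\omega$. A hybrid steepest descent version solves strongly monotone Lipschitzian variational inequalities over the minimizers of $\psi$, and converges strongly even if $\nabla\psi$ is only continuous. As an application, the dimension-free randomized and quantum complexity of finding a $(\delta,\varepsilon)$-stationary point of a $G$-Lipschitz convex function is $\Theta(G^2\varepsilon^{-2}\log^2(R/\delta))$, provided that $\varepsilon/G$ is small and $\delta\le R(\varepsilon/G)^8$.

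**Keywords.** Hybrid steepest descent method; Modulus of continuity; Oracle complexity; Quantum lower bound; Stationary point.

**2020 Mathematics Subject Classification.** 47J25, 68Q12, 90C25, 90C60.

## 1. Introduction

Throughout, $X$ is a real Hilbert space. Consider a continuously differentiable convex function $\psi:X\to\mathbb R$ with set of minimizers $\mathbb S$, a closed convex set $C$ that meets $\mathbb S$, and a strongly monotone Lipschitzian mapping $\mathscr F:C\to X$. These data single out one minimizer through the variational inequality

$$x^*\in C\cap\mathbb S,\qquad \langle \mathscr F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C\cap \mathbb S. \tag{1.1}$$

Since $\mathbb S$ is the fixed point set of $T=I-\nabla\psi$, Yamada's hybrid steepest descent method [25] applies when $T$ is nonexpansive. This forces $\nabla\psi$ to be Lipschitzian.

Sahu and Yao [22, Problem 1.1] asked for a strongly convergent method of this kind without that restriction. Their answer requires $T$ to be uniformly continuous and nearly asymptotically nonexpansive. It therefore excludes $\psi(x)=\frac23|x|^{3/2}$ on $\mathbb R$, for which $|T^nx|$ increases whenever $0<|x|<1/4$. Related line search methods treat locally Lipschitzian gradients in finite dimensions [23], and gradients that are uniformly continuous on bounded sets [3].

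The analysis in [22] uses the modulus of continuity of $T$ to show that the residual $\|x-Tx\|=\|\nabla\psi(x)\|$ tends to zero. We ask how the modulus governs this residual.

**Problem 1.1.** Suppose that $\nabla\psi$ has modulus of continuity $\omega$ and that a minimizer has norm at most $R$. How small can the residual be made with $N$ evaluations? Do randomization, parallel evaluations or quantum queries help? Is the best rate compatible with strong convergence to $x^*$?

For Lipschitzian gradients the optimal order is $N^{-2}$ (see [12, 15, 18]). For $\nu$-Hölder gradients, Pelleriti, Shiran, Martínez-Rubio, Zimmer and Pokutta [21] recently attained the order $N^{-(1+3\nu)/2}$, with a constant depending on $\nu$. The corresponding lower bound [9] is transferred from lower bounds for function values (see also [8]). For a general modulus, Nesterov's results [20] give a function value error of order $R\,\omega(RN^{-3/2})/\sqrt N$, so this transfer gives nothing beyond $\omega(RN^{-3/2})/\sqrt N$.

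For nonsmooth convex functions the published bounds are far apart. Kornowski and Shamir [14] proved randomized lower bounds $\Omega(\varepsilon^{-2})$ and $\Omega(\sqrt{\log(1/\delta)})$ for finding a $(\delta,\varepsilon)$-stationary point, and an upper bound $\widetilde O(\delta^{-2/3}\varepsilon^{-2})$. Related guarantees come from recursive regularization [1, 7, 10], and [10] shows that one logarithmic factor is necessary when the gradients are noisy.

We solve Problem 1.1 in high dimension. The optimal residual is of order

$$\rho_N=\rho_N(\omega,R):=\int_0^1\omega\big(re^{-s\sqrt N}\big)\,ds=\frac1{\sqrt N}\int_{re^{-\sqrt N}}^{r}\frac{\omega(t)}t\,dt,\qquad r=RN^{-3/2}. \tag{1.2}$$

This can exceed $\omega(r)/\sqrt N$ by a power of $N$. Our principal result, Theorem 3.1, says that no randomized, parallel or quantum method does better. It rests on a new hard function whose gradient stays large through a whole range of scales, and which is fixed before any query is made. Theorems 3.2 and 3.3 give a matching method and its hybrid steepest descent version. In Section 4 we close the gap left in [14] for convex functions and small $\delta$.

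## 2. Preliminaries

Logarithms are natural. We make no attempt to obtain small absolute constants. Three known facts will be used.

**Lemma 2.1.** ([24]) *Suppose that $d_n\ge0$ and $d_{n+1}\le(1-\sigma_n)d_n+\sigma_nb_n$, where $\sigma_n\in(0,1]$, $\sum\sigma_n=\infty$ and $\limsup b_n\le0$. Then $d_n\to0$.*

**Lemma 2.2.** ([5]) *Let $f:X\to\mathbb R$ be convex and continuous, and suppose that $f(x)\ge f(u)+\langle w,x-u\rangle-\Delta$ for all $x$. For each $\delta>0$ there are $y\in X$ and $g\in\partial f(y)$ with $\|y-u\|\le\delta$ and $\|g-w\|\le\Delta/\delta$.*

**Lemma 2.3.** (see [2]) *If $e$ is uniformly distributed on the unit sphere of a $d$-dimensional subspace and $\|x\|\le1$, then $\Pr(|\langle e,x\rangle|\ge s)\le2\exp(-ds^2/2)$ for $s>0$.*

### 2.1. Moduli of continuity

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Thus $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. We say that $\nabla\psi$ has modulus $\omega$ if

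$$\|\nabla\psi(x)-\nabla\psi(y)\|\le\omega(\|x-y\|)\quad\text{for all }x,y\in X.$$

Every uniformly continuous gradient has a modulus. We write $\mathcal C(\omega,R)$ for the class of differentiable convex functions on $X$ whose gradient has modulus $\omega$ and which have a minimizer of norm at most $R$.

**Lemma 2.4.** *We have $\omega(r)/(2\sqrt N)\le\rho_N\le\omega(r)$, and $\rho_{N'}\ge(N/N')^2\rho_N$ for $N'\ge N$.*

*Proof.* The first claim follows from $e^{-s\sqrt N}\omega(r)\le\omega(re^{-s\sqrt N})\le\omega(r)$. For $\lambda=N'/N$,

$$\rho_{N'}\ge\lambda^{-3/2}\int_0^1\omega(re^{-s\sqrt{\lambda N}})\,ds=\lambda^{-2}\int_0^{\sqrt\lambda}\omega(re^{-s\sqrt N})\,ds\ge\lambda^{-2}\rho_N.\qquad\square$$

### 2.2. Oracles and methods

An oracle $\mathcal O$ is *local* if $\mathcal O(\psi,x)=\mathcal O(\psi',x)$ whenever $\psi=\psi'$ near $x$. It may return values, gradients, or the entire germ of $\psi$ at $x$.

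**Definition 2.1.** We consider two kinds of methods with $N$ *rounds* and *width* $P$.

(i) A *randomized method* submits $P$ points in each round and finally outputs a point. All points are measurable functions of a random seed and of the answers from earlier rounds.

(ii) A *quantum method* works with an arbitrary countable subset of $X$ and with answers encoded as bit strings of an arbitrary fixed length. A round applies the unitary operator

$$|x_1,o_1,\dots,x_P,o_P\rangle\mapsto|x_1,o_1\oplus\mathcal O(\psi,x_1),\dots,x_P,o_P\oplus\mathcal O(\psi,x_P)\rangle .$$

Between rounds, arbitrary unitary operators independent of $\psi$ act on these registers and a workspace. The output point is obtained by a final measurement.

Queries and outputs need not be bounded, and need not lie in the span of earlier gradients.

## 3. Main results

### 3.1. A hard function

The function will be a smoothed maximum of affine functions. Each affine function carries a balance, which bounds the amount by which it may still be raised. A function of small slope can withdraw its whole balance, at the price of adding one new direction to its slope. The balances are concave, and are designed so that an average of many exhausted functions has a positive balance again. Thus an average of small slope is always covered by a further affine function.

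Fix $\omega$, $R$ and $N$, and put

$$\varepsilon=\rho_N/100,\qquad\zeta=\varepsilon/\sqrt N,\qquad a_m=2^{-m}\omega(r).$$

Let $M$ be the largest integer with $a_M\ge10\varepsilon$. Set $t_0=e^{128}r$ and $t_m=\min\{t:\omega(t)=a_m\}$ for $m\ge1$, and define

$$\kappa_m=\zeta/a_m,\qquad\Gamma_m=4a_mt_m/\kappa_0,\qquad B_m=a_mt_{m+1}.$$

Concavity of $\omega$ and Lemma 2.4 give $M\ge0$ and

$$t_{m+1}\le\frac{t_m}2,\quad\Gamma_{m+1}\le\frac{\Gamma_m}4,\quad\kappa_0\Gamma_{m+1}=2B_m,\quad\frac1{200N}\le\kappa_0\le\kappa_M\le\frac1{10}. \tag{3.1}$$

Since $\omega\le a_{M+1}<10\varepsilon$ on $[0,t_{M+1}]$, formula (1.2) yields

$$\sum_{m=0}^Ma_m\log\frac{\Gamma_m}{\Gamma_{m+1}}\ge128a_0+\int_{t_{M+1}}^r\frac{\omega(t)}t\,dt\ge128a_0+90\varepsilon\sqrt N. \tag{3.2}$$

A *step* is a pair $i=(k,l)$ with *block* $k\in\{1,\dots,N+1\}$ and *level* $l\in\{0,\dots,M\}$. We order the steps lexicographically and identify them with $1,\dots,n$, where $n=(N+1)(M+1)$. The level of step $i$ is denoted by $l(i)$.

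An *account* is a pair $\alpha=(m,k)$ with level $m\in\{0,\dots,M\}$ and $1\le k\le N+2$. It is open from block $k$ onward. A *history* $q$ consists of real numbers $q_i$, one for each step, and *withdrawals* $c_{i,\alpha}$, one for each step $i$ and each account $\alpha$ open at that step. Put

$$g_\kappa(b,c)=\min_{0\le s\le1}\{(1-\kappa s)b+s^2c\}.$$

A history determines the balances of the accounts by three rules.

**(R1)** Account $(m,1)$ opens with balance $\Gamma_m$.

**(R2)** At a step $i$ of level $l$, let an account $\alpha$ of level $m$ have balance $b$, and put $c=c_{i,\alpha}$. Its new balance is $g_{\kappa_l}(b-c,c)$ if $l\le m$, and $b-c$ if $l>m$.

**(R3)** Let $\beta_{m,k}$ be the sum of the balances of level $m$ after the last step of block $k$. The block is then *closed*: every balance of level $m$ is multiplied by $1-5\kappa_m$, and afterwards account $(m,k+1)$ opens with balance

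$$\kappa_m\Gamma_m\min\Big\{1,\sum_{l<m}\beta_{l,k}/\Gamma_{l+1}\Big\}.$$

The function $g_\kappa$ is concave, and its slopes in the first variable lie in $[1-\kappa,1]$. Hence every balance is a continuous concave function of the history. Also $(1-\kappa)b\le g_\kappa(b,c)\le b$ for $b,c\ge0$.

Let $V_i(q)$ be the sum of all balances just before step $i$, and let $H(q)$ be the sum of all withdrawals. The *wealth* at a given moment is the sum of the current balances and the past withdrawals. We call $q$ *small* if

$$\sum_ia_{l(i)}^2q_i^2\le\varepsilon^2 .$$

In that case $|q_i|\le1/10$ for all $i$.

We now define compact convex sets $Q_i$ of histories that vanish after step $i$. Put $Q_0=\{0\}$. For each small $u\in Q_{i-1}$ with $V_i(u)\le2\Gamma_{l(i)}$, let $S_i(u)$ be obtained from $u$ by setting $q_i=1$ and withdrawing the entire balance of every account at step $i$. Let $Q_i$ be the convex hull of $Q_{i-1}$ and all these $S_i(u)$. Finally, put $Q=Q_n$.

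**Proposition 3.1.** *Every $q\in Q$ has these properties.*

**(a)** *All balances and withdrawals are nonnegative, and no withdrawal exceeds the current balance. Moreover, $0\le q_i\le1$ and $\sum_\alpha c_{i,\alpha}\le2\Gamma_{l(i)}q_i$.*

**(b)** *Replacing all entries from step $i$ onward by zero gives an element of $Q_{i-1}$.*

**(c)** *The wealth never increases, and closing block $k$ lowers it by at least $\kappa_0\sum_m\beta_{m,k}$. In particular, $V_i(q)\le2\Gamma_0$.*

*Proof.* The conditions in (a) define a convex set, because balances are concave. This set contains $0$, and it contains $S_i(u)$ whenever it contains $u$. Part (b) follows by induction, because truncation is linear and takes the same value at $u$ and at $S_j(u)$ for $j\ge i$.

Rule (R2) cannot increase the wealth. In (R3) the old accounts lose $5\sum_l\kappa_l\beta_{l,k}$. By (3.1), the new accounts receive at most

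$$\sum_l\beta_{l,k}\sum_{m>l}\frac{\kappa_m\Gamma_m}{\Gamma_{l+1}}\le4\sum_l\kappa_l\beta_{l,k}.$$

The initial wealth is $\sum_m\Gamma_m\le2\Gamma_0$. This proves (c). $\square$

The next estimate is the heart of the construction.

**Proposition 3.2.** *Let $q\in Q$ be small. Suppose that an account $(m,k)$ opens with balance $b_0$, where $b_0=\Gamma_m$ if $k=1$ and $b_0=\kappa_m\Gamma_m$ otherwise. Let $b$ be its balance after the last step of block $k+\nu-1$. Let $d$ be the total withdrawn from it, up to that moment, at steps of level greater than $m$. Then*

$$b+d\ge b_0\exp(-28\kappa_m\nu-18E_m),\qquad E_m:=\sum_{i:\,l(i)\le m}q_i^2/\kappa_{l(i)}.$$

*Proof.* Call a step *relevant* if it belongs to these $\nu$ blocks and has level at most $m$. Write $c_i(v)$ for the withdrawal from this account in a history $v$.

Fix $b'>b_0$. Recompute the account along $q$, starting from $b'$ and omitting all steps that are not relevant. The recomputed balance is always strictly larger than the true one, and its final value $\tilde b$ satisfies

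$$0<\tilde b\le b+d+b'-b_0 .$$

At a relevant step, let $r_i>0$ be the recomputed balance minus $c_i(q)$. The minimum defining $g_{\kappa_{l(i)}}(r_i,c_i(q))$ is attained at

$$s_i=\min\{1,\kappa_{l(i)}r_i/(2c_i(q))\}>0,$$

where $s_i=1$ if $c_i(q)=0$. Put

$$\xi_i=\log(1+c_i(q)/r_i),\qquad y_i=2\log(1/s_i),\qquad Y=\log(b'/\tilde b).$$

A relevant step divides the recomputed balance by at least $e^{\xi_i}$, so $\sum\xi_i\le Y$. Since $e^\xi-1\le\xi e^\xi$ and $\max\{0,\log t\}\le\sqrt t$, we have $y_i\le3\sqrt{\xi_i/\kappa_{l(i)}}+2\xi_i$. The Cauchy–Schwarz inequality and $q_i\le1/10$ now give

$$\sum q_iy_i\le3\sqrt{E_mY}+Y/5\le9E_m+Y/2, \tag{3.3}$$

where the sums run over relevant steps.

Next, keep the numbers $s_i$ fixed. For an arbitrary $v\in Q$, start from $z=b'$. At each relevant step apply

$$z\mapsto(1-\kappa_{l(i)}s_i)(z-c_i(v))+s_i^2c_i(v),$$

and at each intervening closing multiply by $1-5\kappa_m$. The final value $Z(v)$ is an affine function of $v$, and

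$$Z(q)=\tilde b,\qquad Z(0)\ge b'e^{-14\kappa_m\nu}.$$

No history opens this account with more than $b_0$. Therefore $z$ always strictly exceeds the true balance along $v$, and $Z>0$ on $Q$.

Let $v=S_i(u)$. If $i$ is not relevant, then $Z(v)=Z(u)$. If $i$ is relevant, then $0\le c_i(v)\le z$ just before step $i$, and neither history makes a later withdrawal. Hence $Z(v)\ge s_i^2Z(u)$.

It follows that the concave function $\Lambda(v)=\log Z(v)+\sum y_iv_i$ satisfies $\Lambda(S_i(u))\ge\Lambda(u)$. Induction over the sets $Q_i$ gives $\Lambda\ge\Lambda(0)$ on $Q$. At $v=q$, this and (3.3) yield

$$Y\le14\kappa_m\nu+9E_m+Y/2.$$

Rearrange and let $b'$ decrease to $b_0$. $\square$

**Proposition 3.3.** *If $q\in Q$ is small, then $\sum_m\beta_{m,k}\ge\Gamma_{M+1}$ for all $k\le N+1$.*

*Proof.* Assume the contrary. Let $k_m$ be the first $k$ such that $\beta_{l,k}<\Gamma_{l+1}$ for all $l\le m$, and put $k_{-1}=1$. Then

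$$1\le k_0\le\dots\le k_M\le N+1.$$

Let $I_m$ be the set of blocks $k\ge1$ with $k_{m-1}-\lceil1/\kappa_m\rceil<k\le k_m$. We have

$$\sum_m|I_m|\le N+\sum_m2/\kappa_m\le N+4a_0/\zeta. \tag{3.4}$$

Consider the accounts $(m,k)$ with $k\in I_m$ and $k\le k_{m-1}$. By (R3) and the definition of $k_{m-1}$, each opens with the balance required in Proposition 3.2. These opening balances add up to at least $\Gamma_m$. Apply Proposition 3.2 to each account at the end of block $k_m$ and add the results. With Proposition 3.1(a) and (3.1), we obtain

$$\Gamma_m\exp(-28\kappa_m|I_m|-18E_m)\le\Gamma_{m+1}(1+D_m),\qquad D_m:=8\sum_{k\in I_m}\sum_{l>m}4^{m-l}q_{(k,l)}.$$

Consequently,

$$\log(\Gamma_m/\Gamma_{m+1})\le28\kappa_m|I_m|+18E_m+D_m. \tag{3.5}$$

Put $W_l=\sum_ka_l^2q_{(k,l)}^2$, so that $\sum_lW_l\le\varepsilon^2$. Using $2t\le\zeta+t^2/\zeta$ for the second relation below, we find

$$a_mE_m=\sum_{l\le m}2^{l-m}\frac{W_l}\zeta,\qquad a_mD_m\le4\zeta|I_m|+4\sum_{l>m}2^{m-l}\frac{W_l}\zeta .$$

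Multiply (3.5) by $a_m$, sum over $m$, and use (3.4). This gives

$$\sum_ma_m\log\frac{\Gamma_m}{\Gamma_{m+1}}\le32\zeta\sum_m|I_m|+\frac{40\varepsilon^2}\zeta\le128a_0+72\varepsilon\sqrt N,$$

which contradicts (3.2). $\square$

Given orthonormal vectors $e_1,\dots,e_n$ in $X$, put $w(q)=\sum_ia_{l(i)}q_ie_i$ and

$$f(x)=\max_{q\in Q}\Big\{\langle w(q),x\rangle+H(q)-\frac12\sum_iB_{l(i)}q_i^2\Big\}. \tag{3.6}$$

Let $f_k$ be the same maximum taken over $Q_{(k,M)}$. It involves only the vectors of the first $k$ blocks, and $0\le f_k\le f$. Define the open sets

$$U_k=\Big\{x\in X:\sum_{i\ge(k,0)}a_{l(i)}|\langle e_i,x\rangle|<B_M\Big\},\qquad1\le k\le N+1.$$

**Proposition 3.4.** *The convex function $f$ satisfies the following.*

**(a)** *It is differentiable, $\|\nabla f\|\le2a_0$, and $\nabla f$ has modulus $8\omega$.*

**(b)** *It vanishes at a point $p$ with $\|p\|\le R_1:=2800e^{128}R$.*

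**(c)** *On $U_k$ we have $f=f_k$ and $\|\nabla f\|>\varepsilon$.*

*Proof.* **(a)** Let $q$ and $q'$ be maximizers in (3.6) at $x$ and $x'$. Put $t=\|x-x'\|$ and $\sigma=\|w(q)-w(q')\|$. Adding the two optimality conditions gives

$$\sum_iB_{l(i)}(q_i-q_i')^2\le t\sigma .$$

In particular, $\sigma=0$ if $t=0$. Let $t>0$. A level $l$ with $t_{l+1}\ge t$ satisfies $a_l^2/B_l=2\omega(t_{l+1})/t_{l+1}\le2\omega(t)/t$. These levels together contribute at most $2\omega(t)\sigma$ to $\sigma^2$.

Every other level satisfies $10\varepsilon\le a_l\le2\omega(t)$. The component of $w(S_i(u))$ in those levels therefore has norm at most $3\omega(t)$, since $u$ is small. By convexity the same bound holds throughout $w(Q)$. Hence

$$\sigma^2\le2\omega(t)\sigma+36\omega(t)^2,$$

and so $\sigma\le8\omega(t)$. Thus $w(q)$ is a continuous selection of $\partial f(x)$, and it equals $\nabla f(x)$. The same convexity argument gives $\|w(q)\|\le a_0+\varepsilon$.

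**(b)** Take $p=-\sum_i(2\Gamma_{l(i)}/a_{l(i)})e_i$. Proposition 3.1(a) gives $f(p)=0$. By (3.1), $\|p\|^2=(N+1)\sum_l(8t_l/\kappa_0)^2\le R_1^2$.

**(c)** Let $x\in U_k$, and let $q^*$ be a maximizer in (3.6). Then $q^*$ also maximizes over $Q$ the linear function

$$\ell(q)=H(q)+\sum_i\big(a_{l(i)}\langle e_i,x\rangle-B_{l(i)}q_i^*\big)q_i .$$

Let $u\in Q$ be small, and let either $v=u$, or $v=S_j(u)$ with $j$ in a block after $k$. We claim that $v$ does not maximize $\ell$.

Let $m$ be the largest level with $V_{(k,m)}(u)\le2\Gamma_m$. It exists by Proposition 3.1(c). Along $u$ we have

$$\sum_l\beta_{l,k}\ge\Gamma_{m+1}. \tag{3.7}$$

For $m=M$ this is Proposition 3.3. For $m<M$ we have $V_{(k,m+1)}(u)>2\Gamma_{m+1}$. The remaining steps of the block withdraw at most $\sum_{l>m}2\Gamma_l/10\le\frac4{15}\Gamma_{m+1}$, and $\prod_l(1-\kappa_l)\ge\frac45$. Thus at least $(\frac85-\frac4{15})\Gamma_{m+1}$ remains, which proves (3.7).

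Let $u'$ be the truncation of $u$ to the steps before $(k,m)$. By Proposition 3.1(b), the history $v'=S_{(k,m)}(u')$ is defined. The number $H(v')$ is the wealth of $u$ just before step $(k,m)$. The number $H(v)$ is at most the wealth of $u$ after block $k$ has been closed. By Proposition 3.1(c) and (3.7),

$$H(v')-H(v)\ge\kappa_0\Gamma_{m+1}=2B_m .$$

The histories $v$ and $v'$ agree before step $(k,m)$, and $v'$ vanishes after it. Therefore

$$\ell(v')-\ell(v)\ge2B_m-B_m-\sum_{i\ge(k,0)}a_{l(i)}|\langle e_i,x\rangle|>0,$$

and the claim follows.

The case $v=u$ shows that $q^*$ is not small, so $\|\nabla f(x)\|>\varepsilon$. Moreover, $q^*$ is a convex combination of a point of $Q_{(k,M)}$ and of points $S_j(u)$ from later blocks. By the claim, the latter have weight zero. Hence $f(x)=f_k(x)$. $\square$

Part (c) is a robust zero-chain property in the sense used in [6]. The passage from such a property to a lower bound by a random choice of directions follows [6, 8, 16]. For quantum methods we use the hybrid argument of [4], as adapted to convex optimization in [11].

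**Theorem 3.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For every modulus $\omega$, every $R>0$ and all integers $N,P\ge1$, there is an integer $d$ such that, if $\dim X\ge d$, then every randomized or quantum method with $N$ rounds, width $P$ and a local oracle has a function $\psi\in\mathcal C(\omega,R)$ on which its output $\hat x$ satisfies*

$$\Pr\big(\|\nabla\psi(\hat x)\|\ge c_0\rho_N(\omega,R)\big)\ge9/10 .$$

*Proof.* We first make distant queries uninformative. Put $h(x)=4a_0(\|x\|-3R_1)$. Let $\chi$ vanish on $(-\infty,0]$ and satisfy $\chi'(t)=\min\{1,t/(a_0R_1)\}$ for $t\ge0$. Define

$$\psi=f+\chi(h-f),\qquad\psi_k=f_k+\chi(h-f_k).$$

The function $(s,t)\mapsto s+\chi(t-s)$ is convex and nondecreasing in both variables. Hence $\psi$ is convex, and it is minimized at $p$. Its gradient is

$$\nabla\psi=(1-\theta)\nabla f+\theta\nabla h,\qquad\theta=\chi'(h-f).$$

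Here $\theta$ is $6/R_1$-Lipschitz and vanishes for $\|x\|\le3R_1$. Since $a_0\min\{1,t/R_1\}\le\omega(t)$, the gradient $\nabla\psi$ has modulus $C_1\omega$ for an absolute constant $C_1\ge1$.

Where $\theta>0$, the inequality $\langle\nabla f(x),x-p\rangle\ge0$ gives

$$\langle\nabla\psi(x),x-p\rangle\ge4\theta a_0(\|x\|-R_1)\ge2\theta a_0\|x-p\| .$$

Thus $\|\nabla f\|\le\|\nabla\psi\|+6\theta a_0\le4\|\nabla\psi\|$ everywhere. For $\|x\|>8R_1$, the bound $f_k(x)\le f(x)\le2a_0(\|x\|+R_1)$ gives $\psi=\psi_k=h-a_0R_1/2$.

Call $x$ *$k$-good* if $x\in U_k$ or $\|x\|>8R_1$. The $k$-good points form an open set, on which

$$\psi=\psi_k\qquad\text{and}\qquad\|\nabla\psi\|\ge\varepsilon/4. \tag{3.8}$$

Choose $(e_1,\dots,e_n)$ uniformly among the orthonormal systems in a fixed $d$-dimensional subspace. Condition on the vectors in the blocks before $k$. By Lemma 2.3, a given point fails to be $k$-good with probability at most

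$$\pi_d=2n\exp\Big(-\frac{d-n}2\Big(\frac{B_M}{8R_1na_0}\Big)^2\Big). \tag{3.9}$$

Consider the *auxiliary run*, in which round $k$ is answered according to $\psi_k$. Everything before round $k$ depends only on the blocks before $k$, and the output depends only on the first $N$ blocks.

For a randomized method, with probability at least $1-(NP+1)\pi_d$, every query of round $k$ of the auxiliary run is $k$-good and the output is $(N+1)$-good. By locality and (3.8), the true run then coincides with the auxiliary run.

For a quantum method, let $|\phi_k\rangle$ be the auxiliary state before round $k$. Let $\Pi_k$ project onto the basis states containing a query that is not $k$-good. Then $\mathbb E\|\Pi_k\phi_k\|^2\le P\pi_d$, and the oracles for $\psi$ and $\psi_k$ agree on the kernel of $\Pi_k$. Replacing the oracles one at a time shows that the true and auxiliary final states differ in norm by at most $2\sum_k\|\Pi_k\phi_k\|$. Hence the true output fails to be $(N+1)$-good with probability at most $\pi_d+4N\sqrt{P\pi_d}$.

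For large $d$, both failure probabilities are below $1/10$. By averaging, some fixed system $(e_i)$ gives $\|\nabla\psi(\hat x)\|\ge\varepsilon/4$ with probability at least $9/10$.

Finally, put $\lambda=R_1/R$. The function $\psi(\lambda\,\cdot)/(C_1\lambda^2)$ belongs to $\mathcal C(\omega,R)$, and the argument is unaffected by this fixed rescaling. We may therefore take $c_0=1/(400C_1\lambda)$. $\square$

**Remark 3.1.** By (3.9), it suffices to take $d$ equal to $\log(2P)$ times a polynomial in $N$ and $R/t_{M+1}$. For slowly decaying moduli this can be superpolynomial in $N$. We make no claim of optimality in low dimension.

### 3.2. A matching method

The step (3.10) below belongs to the family of time-reversed accelerated methods of [12, 13]. Inexact versions were studied in [21]. The acceptance test that we add is modeled on [19].

Let $\varphi:X\to\mathbb R$ be convex, with a subgradient $\varphi'(y)$ chosen at each $y$. Given $u,w\in X$ and $0<h<A$, put

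$$y=u-hw,\qquad w^+=w+\frac hA(\varphi'(y)-w),\qquad u^+=u-hw^+,\qquad A^+=A-h. \tag{3.10}$$

Write $\ell_y=\varphi(y)+\langle\varphi'(y),\cdot-y\rangle$ and $D=\varphi(u^+)-\ell_y(u^+)$.

**Proposition 3.5.** *Let $\ell$ be an affine minorant of $\varphi$ with slope $w$. Then $\ell^+=\ell+\frac hA(\ell_y-\ell)$ is an affine minorant with slope $w^+$. Put*

$$\Delta=\varphi(u)-\ell(u),\qquad\Phi=\Delta/A+\tfrac12\|w\|^2,$$

*and define $\Delta^+$ and $\Phi^+$ likewise. Then $\Phi^+\le\Phi+D/A^+-\frac12\|w^+-w\|^2$.*

*Proof.* We have $\Delta^+=D+(A^+/A)(\ell_y-\ell)(u^+)$. Since $\ell_y(u)\le\varphi(u)$,

$$(\ell_y-\ell)(u^+)\le\Delta-A\langle w^+-w,w^+\rangle .$$

Divide the first identity by $A^+$ and add $\frac12\|w^+\|^2$. $\square$

Fix $R>0$ and put $N_j=2^{30+j}$ for $j\ge0$. From now on, $\varepsilon>0$ is a free parameter.

**Algorithm 3.1.** Residual reduction, with input $(x,z,\varepsilon,N)$.

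Step 0: Put $\varphi=\psi+4\varepsilon\|\cdot-z\|$, $\zeta=\varepsilon/\sqrt N$ and $A_0=512R/\varepsilon$. Start from $(u,w,A)=(x,0,A_0)$ and $h=4A_0/N$.

Step 1: If $h\le A/2$ and (3.10) gives $D\le A^+(\zeta^2+\frac12\|w^+-w\|^2)$, accept the trial and replace $(u,w,A)$ by $(u^+,w^+,A^+)$. Otherwise reject it and halve $h$.

Step 2: If $A\le A_0/N$, $\|w\|\le2\varepsilon$ and $\|\nabla\psi(u)\|\le8\varepsilon$, return $u$. Otherwise go to Step 1, or report failure if $N$ trials have been made.

Each trial evaluates $(\psi,\nabla\psi)$ at no more than two points.

**Proposition 3.6.** *Let $\psi$ be convex and differentiable, $p\in\mathbb S$, $N\ge N_0$ and $\|\nabla\psi(x)\|\le64\varepsilon$.*

**(a)** *Any returned point satisfies $\|u-p\|\le5\|z-p\|+(34\|x-p\|+256R)/N$.*

**(b)** *A point is returned if $\nabla\psi$ has modulus $\omega$, $\|z-p\|\le R$, $\|x-p\|\le6R$ and $\varepsilon\ge2^{23}\rho_N(\omega,R)$.*

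*Proof.* Start from the constant minorant $\psi(p)$. The initial gap $\Delta_0$ and, by Proposition 3.5, all values of $\Phi$ satisfy

$$\Delta_0\le68\varepsilon\|x-p\|+4\varepsilon\|z-p\|,\qquad\Phi\le\Delta_0/A_0+\varepsilon^2. \tag{3.11}$$

At every moment,

$$\varphi(v)\ge\varphi(u)+\langle w,v-u\rangle-\Delta\quad\text{for all }v\in X. \tag{3.12}$$

**(a)** Take $v=p$ in (3.12). Since $\psi(u)\ge\psi(p)$ and $\|w\|\le2\varepsilon$, we get $2\varepsilon\|u-p\|\le8\varepsilon\|z-p\|+\Delta$. Now use $\Delta\le A\Phi\le(\Delta_0+A_0\varepsilon^2)/N$ and (3.11).

**(b)** Suppose that no point is returned. By (3.11), $\Phi\le2\varepsilon^2$, so $\|w\|\le2\varepsilon$ and $\Delta\le2A\varepsilon^2$. Put $\tilde\omega=\omega+8\varepsilon$, $\tau=h\zeta$ and $\sigma=\|w^+-w\|$. Then

$$D\le h\sigma\,\tilde\omega(h\sigma)\le\tau\tilde\omega(\tau)\max\{1,\sigma^2/\zeta^2\}.$$

Both acceptance conditions therefore hold when $\tau\tilde\omega(\tau)\le A\zeta^2/4$. So a rejection implies

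$$A\zeta^2<4\tau\tilde\omega(\tau). \tag{3.13}$$

After $k$ rejections, $\tau$ equals $\tau_k=2^{11-k}r$. At most $N/4$ trials are accepted before the first rejection. Each accepted trial lowers $A\zeta^2$ by $\zeta\tau$. By (3.13), at most $8\tilde\omega(\tau_{k-1})/\zeta$ trials are accepted between rejections $k$ and $k+1$.

Put $K=\lfloor\sqrt N/256\rfloor\ge\sqrt N/512$. Comparison with the integral in (1.2) gives

$$\sum_{k<K}\omega(\tau_k)\le2^{12}\sum_{k<K}\omega(2^{-k-1}r)\le2^{13}\sqrt N\rho_N\le K\varepsilon/2. \tag{3.14}$$

Thus rejection number $K$ occurs within $N/4+K+68K\sqrt N\le N$ trials.

Put $s=72N\tau_{K-1}$. Since $N\ge2^{30}$, we have $s\le\tau_{\lfloor K/2\rfloor}$, and (3.14) gives $\omega(s)\le\varepsilon$. At rejection $K$, inequality (3.13) yields $A\varepsilon^2\le36N\varepsilon\tau_{K-1}=s\varepsilon/2$. Hence

$$\Delta\le s\varepsilon,\qquad A/A_0\le s/(1024R)\le2N^{-3/2}\le1/N.$$

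If $\nabla\psi(u)\ne0$, take $v=u-s\nabla\psi(u)/\|\nabla\psi(u)\|$ in (3.12). This gives

$$\psi(u)-6\varepsilon s-\Delta\le\psi(v)\le\psi(u)-s\|\nabla\psi(u)\|+s\omega(s).$$

So $\|\nabla\psi(u)\|\le8\varepsilon$, and Step 2 returns $u$. This is a contradiction. $\square$

**Algorithm 3.2.** Descent along a sequence of anchors $\{z_j\}_{j\ge0}$.

Step 0: Put $x_0=z_0$ and $\varepsilon_0=\|\nabla\psi(x_0)\|/64$. If this number is zero, put $\varepsilon_0=1$.

Step 1: If $\|\nabla\psi(z_j)\|\le8\varepsilon_j$, take $u=z_j$. Otherwise run Algorithm 3.1 on $(x_j,z_j,\varepsilon_j,N_j)$. If a point $u$ is obtained, put $(x_{j+1},\varepsilon_{j+1})=(u,\varepsilon_j/8)$. If not, put $(x_{j+1},\varepsilon_{j+1})=(x_j,\varepsilon_j)$.

We always have $\|\nabla\psi(x_j)\|\le64\varepsilon_j$. Given the anchors, computing $x_j$ takes at most $3N_j$ evaluations.

**Theorem 3.2.** *There are an absolute constant $C_0$ and a deterministic method of width one, using only $R$ and values and gradients of $\psi$, with the following property. For every Hilbert space $X$, every modulus $\omega$, every $\psi\in\mathcal C(\omega,R)$ and every $N\ge1$, its output after $N$ evaluations satisfies*

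$$\|\nabla\psi(\hat x)\|\le C_0\rho_N(\omega,R).$$

*Proof.* We may assume that $\nabla\psi(0)\ne0$. Run Algorithm 3.2 with $z_j=0$, and take $p\in\mathbb S$ with $\|p\|\le R$. Proposition 3.6(a) gives $\|x_j-p\|\le6R$ by induction.

Put $\vartheta_j=\varepsilon_j/\rho_{N_j}$. Lemma 2.4 gives $\vartheta_{j+1}\le4\vartheta_j$. If $\vartheta_j\ge2^{23}$, Proposition 3.6(b) improves this to $\vartheta_{j+1}\le\vartheta_j/2$. Therefore

$$\vartheta_{j+1}\le\max\{\vartheta_j/2,\,2^{25}\}. \tag{3.15}$$

By Lemma 2.4, $\|\nabla\psi(0)\|\le\omega(R)\le2N^2\rho_N$ for every $N$. This bounds $\vartheta_0$ by an absolute constant, and it allows the output $0$ when $N<3N_0$. For larger $N$, output $x_j$ with $3N_j\le N<6N_j$, and use $\rho_{N_j}\le36\rho_N$. $\square$

To solve (1.1), we generate the anchors by the iteration of [22, Theorem 3.3] with a normalized relaxation parameter. The half-space argument in part (a) below is classical for normalized subgradient steps (see [17, Section 3.2]).

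**Theorem 3.3.** *Let $\psi:X\to\mathbb R$ be convex and continuously differentiable. Let $C$ be closed and convex with $C\cap\mathbb S\ne\emptyset$, and let $\mathscr F:C\to X$ be $\eta$-strongly monotone and $L$-Lipschitz. Choose any $\mu,R>0$ and $v_1\in C$. With $\alpha_n=\mu/n$ and $\gamma_n=n^{-2/3}$, define*

$$y_n=v_n-\alpha_n\mathscr F(v_n),\qquad v_{n+1}=P_C\Big(y_n-\frac{\gamma_n\nabla\psi(y_n)}{\max\{1,\|\nabla\psi(y_n)\|\}}\Big),$$

*where $P_C$ is the metric projection. Let $\{x_j\}$ be generated by Algorithm 3.2 with $z_j=v_{N_j}$.*

**(a)** *The sequence $\{v_n\}$ converges strongly to the unique solution $x^*$ of (1.1).*

**(b)** *The sequence $\{x_j\}$ converges strongly to $x^*$, and $x_j$ requires $O(N_j)$ evaluations.*

**(c)** *If $\nabla\psi$ has modulus $\omega$, then $\|\nabla\psi(x_j)\|\le2^{31}\rho_{N_j}(\omega,R)$ for all sufficiently large $j$.*

*Proof.* **(a)** The point $x^*$ is the unique fixed point of $P_{C\cap\mathbb S}(I-t\mathscr F)$, which is a contraction for small $t>0$. Put

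$$d_n=\|v_n-x^*\|^2,\qquad g_n=\nabla\psi(y_n),\qquad\theta_n=\frac{\langle g_n,y_n-x^*\rangle}{\max\{1,\|g_n\|\}}\ge0.$$

Expand the squares and use $\|\mathscr F(v_n)\|^2\le2L^2d_n+2\|\mathscr F(x^*)\|^2$. Once $2\alpha_nL^2\le\eta$, we obtain $d_{n+1}\le(1-\eta\alpha_n)d_n+\alpha_nb_n$, where

$$b_n=2\langle\mathscr F(x^*),x^*-v_n\rangle-\frac{2\gamma_n}{\alpha_n}\theta_n+2\alpha_n\|\mathscr F(x^*)\|^2+\frac{\gamma_n^2}{\alpha_n}.$$

Since $b_n\le\eta d_n/2+O(1)$, the sequence $\{d_n\}$ is bounded. By Lemma 2.1, it remains to prove that $\limsup b_n\le0$.

Otherwise, pass to a subsequence along which $b_n\ge b>0$ and $v_n\rightharpoonup\bar v\in C$. Along it, $y_n\rightharpoonup\bar v$, and $\theta_n\to0$ because $\gamma_n/\alpha_n\to\infty$.

If $\|g_n\|\le1$, convexity gives $\psi(y_n)\le\psi(x^*)+\theta_n$. If $\|g_n\|>1$, the point $p_n=x^*+\theta_ng_n/\|g_n\|$ satisfies $\langle g_n,y_n-p_n\rangle=0$, so $\psi(y_n)\le\psi(p_n)$. Continuity at $x^*$ and weak lower semicontinuity now show that $\bar v\in\mathbb S$. Hence

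$$b\le2\langle\mathscr F(x^*),x^*-\bar v\rangle\le0,$$

a contradiction.

**(b)** By (a), $\nabla\psi(z_j)\to0$. Thus Step 1 of Algorithm 3.2 obtains a point for infinitely many $j$. For these $j$, Proposition 3.6(a) gives

$$\|x_{j+1}-x^*\|\le\tfrac12\|x_j-x^*\|+5\|z_j-x^*\|+256R/N_j .$$

For all other $j$ we have $x_{j+1}=x_j$. Hence $x_j\to x^*$. The anchors add $O(N_j)$ evaluations.

**(c)** Eventually $\|z_j-x^*\|\le R$ and $\|x_j-x^*\|\le6R$. From then on (3.15) holds, so $\vartheta_j\le2^{25}$ for all large $j$. $\square$

**Remark 3.2.** Under the invariance assumptions of [22], namely $T(C)\subseteq C$ and $(I-\alpha\mu\mathscr F)(C)\subseteq C$ for $\alpha\in(0,1]$, the projection $P_C$ can be omitted. Part (a) then answers the question of Sahu and Yao with no further condition on $T$ or its iterates. The points $x_j$ may lie outside $C$.

## 4. Applications

We first evaluate (1.2) for two families of moduli.

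**Example 4.1.** For $\omega(t)=Ht^\nu$ with $H>0$ and $0<\nu\le1$, the optimal residual in high dimension is

$$\Theta\Big(HR^\nu N^{-3\nu/2}\min\Big\{1,\frac1{\nu\sqrt N}\Big\}\Big),$$

with constants independent of $\nu$. In the Euclidean case this determines the dependence on $\nu$ that is left unspecified in [21].

**Example 4.2.** Let $\omega(t)=(\log(1/t))^{-b}$ near $0$, with $b>0$ and $R$ fixed. As $N\to\infty$,

$$\rho_N\asymp\begin{cases}N^{-b/2},&b<1,\\N^{-1/2}\log N,&b=1,\\N^{-1/2}(\log N)^{1-b},&b>1.\end{cases}$$

The function value error can be made $O(N^{-1/2}(\log N)^{-b})$ by [20]. For $b<1$, making the gradient small is therefore polynomially harder than making the value small.

Next let $f:X\to\mathbb R$ be convex and $G$-Lipschitz, with a minimizer of norm at most $R$. As in [14], a point $x$ is *$(\delta,\varepsilon)$-stationary* if some convex combination of subgradients at points within distance $\delta$ of $x$ has norm at most $\varepsilon$.

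**Theorem 4.1.** *There are absolute constants $c_1,C_2>0$ such that the following hold whenever $0<\varepsilon\le c_1G$ and $0<\delta\le R(\varepsilon/G)^8$. Put $J=\log(R/\delta)$.*

**(a)** *For every such $f$, a deterministic method using at most $C_2G^2J^2/\varepsilon^2$ subgradients finds a point within distance $\delta$ of a point that has a subgradient of norm at most $\varepsilon$. In particular, its output is $(\delta,\varepsilon)$-stationary.*

**(b)** *Let $\dim X\ge(R/\delta)^{C_2}\log(2P)$. Suppose that a randomized or quantum method of width $P$, with a local oracle, finds a $(\delta,\varepsilon)$-stationary point of every such $f$ with probability greater than $1/10$. Then it uses more than $c_1G^2J^2/\varepsilon^2$ rounds.*

*Proof.* **(a)** Put

$$J'=\log\frac{4GR}{\varepsilon\delta}\le2J,\qquad n=\Big\lceil\frac{128G^2J'^2}{\varepsilon^2}\Big\rceil,\qquad\theta=\frac{J'}n\le\frac12 .$$

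Apply (3.10) $n$ times with $\varphi=f$ and $h=\theta A$, starting from $(u,w,A)=(0,0,16GR/\varepsilon^2)$. With the constant minorant $\min f$, the initial potential is at most $\varepsilon^2/16$.

Writing $\sigma=\|w^+-w\|$, we have $D\le2Gh\sigma$. By Proposition 3.5, each step raises $\Phi$ by at most $4G\theta\sigma-\sigma^2/2\le8G^2\theta^2$. At the end, $\Phi\le\varepsilon^2/8$ and $A\le4\delta/\varepsilon$. Thus $\|w\|\le\varepsilon/2$ and $\Delta\le\varepsilon\delta/2$, and Lemma 2.2 applies.

**(b)** Take $\omega(t)=\min\{G,\varepsilon t/\delta\}$. Every $\psi\in\mathcal C(\omega,R)$ is $G$-Lipschitz, and its $(\delta,\varepsilon)$-stationary points satisfy $\|\nabla\psi(x)\|\le2\varepsilon$.

Let $1\le N\le c_1G^2J^2/\varepsilon^2$. Since $J\ge8\log(G/\varepsilon)$, a sufficiently small $c_1$ gives

$$\log\frac{r\varepsilon}{G\delta}\ge J-4\log(G/\varepsilon)-3\log J\ge J/4 .$$

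Hence $\rho_N\ge G\min\{1,J/(4\sqrt N)\}$. This exceeds $2\varepsilon/c_0$ if $c_1$ is small enough, and Theorem 3.1 shows that $N$ rounds do not suffice.

In the construction for this modulus, $a_{M+1}\ge\rho_N/20\ge\varepsilon/10$, so $t_{M+1}\ge\delta/10$. Remark 3.1 then gives the stated dimension. $\square$

## 5. Conclusion

In high dimension, the integral (1.2) gives the optimal residual for convex functions with a uniformly continuous gradient. Randomization, parallel queries, quantum queries and richer local information improve it by at most an absolute constant. A hybrid steepest descent method satisfies the same bound eventually, and converges strongly to the prescribed minimizer even when the gradient is merely continuous. For nonsmooth convex functions, the same construction shows that the factor $\log^2(R/\delta)$ is necessary in the range of Theorem 4.1. We have not determined the smallest dimension in which these lower bounds hold.
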